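# Sharp Finite-Time Regret for Differentially Private Stochastic Bandits via Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits under $\epsilon$-differential privacy. Lazy-DP-TS [Hu and Hegde, 2022] has regret $\sum_j O(\log T/\min\{\epsilon,\Delta_j\})$. Later work found the optimal coefficient $\sum_j c_j$ of $\ln T$, with $c_j=\Delta_j/d_\epsilon(\mu_j,\mu_1)$, in the limit where the instance and $\epsilon$ stay fixed. We determine the leading term at finite horizons. Our anytime Thompson Sampling-based algorithm, Paced-DP-TS, has regret at most

$$\Big(1+O\big(\Lambda^{-1/5}\big)\Big)\sum_{j:\Delta_j>0}c_j\ln\frac{eT\Delta_j}{\sum_i c_i}$$

whenever all these logarithms exceed one, where $\Lambda$ is their $c_j$-weighted average. If the best mean is bounded away from one, the error term is uniform in the horizon, the number of arms, the gaps and $\epsilon$. For a unique best arm we prove a lower bound with the same leading term and the same uniformity. A version of the upper bound holds at every horizon. It is never worse in order than the guarantee of Lazy-DP-TS, and it can be smaller by an unbounded factor.

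## 1 INTRODUCTION

In a stochastic multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and collects a random reward from that arm. Its regret is the expected reward it loses in $T$ rounds by not always pulling the best arm. When each reward is one person's reaction to a treatment or a recommendation, later choices of arms can disclose that reaction. Differential privacy [Dwork and Roth, 2014] limits this disclosure.

Hu and Hegde [2022] showed that a private form of Thompson Sampling achieves regret

$$\sum_{j:\Delta_j>0}O\left(\frac{\log T}{\min\{\epsilon,\Delta_j\}}\right).\tag{1}$$

Azize et al. [2025] then identified the best possible coefficient of $\ln T$. Both results are optimal when $T\to\infty$ with everything else fixed. However, a private learner needs on the order of $1/(\epsilon\Delta_j)$ pulls merely to notice a gap $\Delta_j$. With strong privacy or many arms, the horizon need not be polynomially larger than the total of these numbers, and then $\log T$ is the wrong factor. Worst-case bounds do not give the right one either, because they ignore the gaps.

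We show that the right quantity is

$$\Phi_T=\min_{x>0}\Big\{Tx+\sum_{j:\Delta_j>0}c_j\ln_+\frac{\Delta_j}{x}\Big\},\qquad c_j=\frac{\Delta_j}{d_\epsilon(\mu_j,\mu_1)},\tag{2}$$

where $\ln_+=\max\{0,\ln\}$ and $d_\epsilon$ is the divergence of Azize et al. [2025].

Privacy creates two obstacles to attaining (2). First, a sharp constant requires frequent updates, but each update adds noise that a short horizon cannot afford. Second, the privacy cost $1/\epsilon$ is the same at every gap scale, so the usual sums over scales are no longer geometric. Our algorithm has one device for each obstacle.

**Contribution.** (1) We give an anytime, $\epsilon$-differentially private, Thompson Sampling-based algorithm (Theorem 1). (2) We bound its regret by $\Phi_T$, with leading constant one and an explicit uniform error term (Theorem 2). This bound implies (1), the exact asymptotic coefficient, and a problem-independent bound. (3) We prove a matching finite-time lower bound (Theorem 3). To our knowledge, this is the first characterization of the leading term of private regret that is uniform in $K$, $\epsilon$ and the gaps.

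## 2 PROBLEM DEFINITION AND BACKGROUND

### 2.1 STOCHASTIC MULTI-ARMED BANDITS

There is a set $\mathcal A$ of $K\ge2$ arms. In round $t$ the environment draws independent Bernoulli rewards $X_j(t)$ with means $\mu_j\in(0,1)$. The learner pulls an arm $J_t$ and sees only $X_{J_t}(t)$. Our upper bounds extend to rewards in $[0,1]$, by replacing each reward with a Bernoulli draw of that mean.

In the analysis, arm 1 denotes an optimal arm, and at least one arm is sub-optimal. Let $\Delta_j=\mu_1-\mu_j$, let $\Delta_{\min}$ be the smallest positive gap, and let $\gamma=1-\mu_1$. If $N_j$ counts the pulls of arm $j$ in the first $T$ rounds, the regret is

$$\mathcal R(T)=\sum_j\Delta_j\,\mathbb E[N_j].$$

### 2.2 DIFFERENTIAL PRIVACY

Two sequences of reward vectors are neighbours if they differ in at most one round.

**Definition 1.** *An algorithm $\mathcal M$ is $\epsilon$-differentially private if $\mathbb P\{\mathcal M(\boldsymbol X)\in\mathcal D\}\le e^\epsilon\,\mathbb P\{\mathcal M(\boldsymbol X')\in\mathcal D\}$ for all neighbours $\boldsymbol X,\boldsymbol X'$ and all sets $\mathcal D$ of arm sequences.*

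This is the definition used by Hu and Hegde [2022]. Let $\psi_y(\lambda)=\ln(1-y+ye^{-\lambda})$. For $0<a<b<1$, define

$$d_\epsilon(a,b)=\max_{0\le\lambda\le\epsilon}\{-\lambda a-\psi_b(\lambda)\}=\min_{a\le z\le b}\{\epsilon(z-a)+\mathrm{kl}(z,b)\},$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. The second expression is the one in Azize et al. [2025]. The equality is checked in Fact 1 of Appendix A.

### 2.3 RELATED WORK

Mishra and Thakurta [2015] gave the first private versions of UCB and Thompson Sampling, and Shariff and Sheffet [2018] proved an asymptotic $\Omega(K\log T/\epsilon)$ lower bound. The rate (1) was attained by elimination [Sajed and Sheffet, 2019], by UCB [Hu et al., 2021, Azize and Basu, 2022], and by Thompson Sampling [Hu and Hegde, 2022]. These algorithms put each reward into only one noisy sum, as ours does. The rate (1) remains the finite-time benchmark in the recent work of Chen et al. [2026].

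Azize et al. [2025] proved that consistent private algorithms satisfy $\liminf\mathcal R(T)/\ln T\ge\sum_jc_j$, and matched this bound up to a factor arbitrarily close to one. Luu [2026] revisits their upper bounds. Luu also shows that the worst-case regret is $\min\{T,\sqrt{KT}+K/\epsilon\}$ up to logarithms, and reports a sharper worst-case rate in a preprint of Dewasurendra, which we have not seen. We claim no priority for the fixed-instance and worst-case consequences of Theorem 2.

Without privacy, gap-dependent logarithms go back to Lai [1987]. For Gaussian rewards, Lattimore [2016, 2018] obtained nearly matching finite-time bounds whose logarithms also contain an effective number of arms. These are the closest models for our theorems.

We borrow several ideas.

- From Azize et al. [2025]: accumulating noisy batch sums, bounding sampling error and Laplace noise together, and changing the environment in two steps in the lower bound.
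- From Jin et al. [2022]: sampling from a distribution defined through Chernoff exponents, and doing so only with a small probability, which is $1/K$ in their work.
- From Lattimore [2016, 2018]: adapting exploration to the number of comparably played arms, and using arms that stay optimistic forever in the analysis.
- From Agrawal and Goyal [2017]: charging rounds with a low winning sample to pulls of the best arm.

## 3 ALGORITHM AND ANALYSIS

Each arm moves through stages of doubling length, and an arm that enters a stage late is explored less often. Two further features address the obstacles described in Section 1.

The first is *pacing*. A stage is cut into many batches only if the elapsed time is large compared with the effort already spent on reaching that stage. The number of batches is about the square root of the logarithm of this ratio. Both the added noise and the overshoot of the last batch are then of lower order.

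The second is a *floor* under each arm's sample, computed from the last batch of its previous stage. That batch cannot influence when the arm enters its new stage. Consequently, when many nearly optimal arms overtake the best arm, one of them is likely to keep the winning sample high.

**Notation.** The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Sums involving $c_j$ run over sub-optimal arms, and $H=\sum_jc_j$. Put

$$h(x)=\max\Big\{\frac{\mu_1}{x^2},\frac1{\epsilon x}\Big\},\qquad \bar c_j=\Delta_jh(\Delta_j)=\max\Big\{\frac{\mu_1}{\Delta_j},\frac1\epsilon\Big\}.$$

Fact 1 gives $\gamma\bar c_j\le c_j\le2\bar c_j$. Let $\bar\Phi_T$ be the quantity (2) with $\bar c_j$ in place of $c_j$.

The objective in (2) is strictly convex in $\ln x$ and has a unique minimizer $x_T$. Its right derivative there is non-negative, so

$$\sum_{j:\Delta_j>x_T}c_j\le Tx_T.\tag{3}$$

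Define $\Lambda_T=\Phi_T/(Tx_T)\ge1$. If $T\Delta_{\min}>H$, then $x_T=H/T$, and

$$\Phi_T=\sum_jc_j\ln\frac{eT\Delta_j}{H},\qquad\Lambda_T=\frac{\Phi_T}{H}.\tag{4}$$

### 3.1 PACED-DP-TS

#### 3.1.1 Algorithm

*Stage* $s\ge0$ of an arm consists of its pulls numbered $2^s,\dots,2^{s+1}-1$. The arm *enters* stage $s$ when it completes stage $s-1$. The arms enter stage 0 in an arbitrary fixed order.

Let $k_{j,s}$ be the position of arm $j$ in the order of entry to stage $s$, and define the smoothed rank

$$\kappa_{j,s}=\min_{0\le r\le s}2^{s-r}k_{j,r}.$$

In particular, $\kappa_{j,s}\le2\kappa_{j,s-1}$.

Stage $s$ is cut into $q_{j,s}$ equal *batches*. We set $q_{j,0}=1$. If arm $j$ enters stage $s\ge1$ at the end of round $t$, then $q_{j,s}$ is the largest power of two such that

$$q_{j,s}\le2^s\qquad\text{and}\qquad q_{j,s}^2\le\max\Big\{1,\ln\frac{t}{\kappa_{j,s}2^s}\Big\}.\tag{5}$$

When a batch ends, the algorithm computes its *release*, which is the sum of its rewards plus independent $\mathrm{Lap}(1/\epsilon)$ noise.

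Let $Z$ be a sum of at most $m$ releases covering $n$ rewards. The evidence it carries against a mean of at least $y\in[0,1]$ is

$$W(Z,n,m;y)=\sup_{0\le\lambda<\epsilon}\big\{-\lambda Z-n\psi_y(\lambda)+m\ln(1-\lambda^2/\epsilon^2)\big\}.$$

This function is continuous and non-decreasing in $y$, and non-increasing in $Z$.

Suppose arm $j$ is in stage $s$, and let $r<s$. Its *window* $r$ consists of all its releases so far from stages $r,\dots,s$. Let $Z_r$ be their sum, let $n_r$ be the number of rewards they cover, and let $m_r=q_{j,r}+\dots+q_{j,s}$. Define

$$I_j(y)=\max_{0\le r<s}\big\{W(Z_r,n_r,m_r;y)-3m_r\big\}.$$

We take $I_j=-\infty$ in stage 0, and we use $\sup\emptyset=0$ below.

> **Algorithm 1: Paced-DP-TS**
>
> **Input:** arm set $\mathcal A$ and privacy parameter $\epsilon$. Set $s_j\leftarrow0$ and $F_j\leftarrow+\infty$ for all $j$.
>
> **For** $t=1,2,\dots$:
>
> 1. Independently for each arm, draw $E_j\sim\mathrm{Gamma}(3,1)$ with probability $1/\kappa_{j,s_j}$, and set $E_j\leftarrow0$ otherwise.
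> 2. Set $\vartheta_j(t)\leftarrow\sup\{y\in[0,1]:I_j(y)\le E_j\}$ and $\theta_j(t)\leftarrow\max\{F_j,\vartheta_j(t)\}$.
> 3. Pull $j=J_t\in\arg\max_i\theta_i(t)$.
> 4. If this pull ends a batch, compute its release $Z$, and let $b$ be its size.
> 5. If it also ends a stage, set $F_j\leftarrow\sup\{y\in[0,1]:W(Z,b,1;y)\le2\}$, increase $s_j$ by one, and compute $\kappa_{j,s_j}$ and $q_{j,s_j}$.

**Remark.** (a) The first $K$ rounds pull each arm once. (b) Let $\mathcal F_t$ be generated by the samples, actions and releases of rounds $1,\dots,t$. Let $Q(u)=e^{-u}(1+u+u^2/2)$ be the tail of $\mathrm{Gamma}(3,1)$. For $y\in(0,1]$,

$$\mathbb P\{\vartheta_j(t)\ge y\mid\mathcal F_{t-1}\}=\begin{cases}1,&I_j(y)\le0,\\ Q(I_j(y))/\kappa_{j,s_j},&I_j(y)>0.\end{cases}\tag{6}$$

As in Hu and Hegde [2022] and Jin et al. [2022], the sampling distribution is not an exact Bayesian posterior.

#### 3.1.2 Analysis

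**Theorem 1.** *Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* Fix the random seeds used in Step 1. Given the earlier releases, the actions up to the next release are determined, and so are the arm and the rounds of its batch. The joint density of the releases is therefore a product of Laplace densities centred at the batch sums.

Evaluate this density at a fixed sequence of releases, under two neighbouring inputs. The batches are the same under both inputs, and they are disjoint. So at most one centre moves, and it moves by at most one. The density changes by a factor of at most $e^\epsilon$. The actions are a function of the releases and the seeds, which proves the claim. □

**Theorem 2.** *For all $K$, $\epsilon$, $T$ and all instances, the regret of Algorithm 1 satisfies*

$$\text{(a)}\quad\mathcal R(T)\le\Big(1+\frac C\gamma\Lambda_T^{-1/5}\Big)\Phi_T,\qquad\qquad\text{(b)}\quad\mathcal R(T)\le C\,\bar\Phi_T.$$

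**Remark.** (a) Taking $x=1/T$ in $\bar\Phi_T$ gives $\mathcal R(T)\le C\sum_j\bar c_j\ln(eT)$, which implies (1).

(b) For a fixed instance and fixed $\epsilon$, equation (4) gives $\mathcal R(T)\le\sum_jc_j\ln T+O((\ln T)^{4/5})$. So the algorithm attains the coefficient in the lower bound of Azize et al. [2025].

(c) We have $\bar c_j\ln_+(\Delta_j/x)\le\mu_1/x+\epsilon^{-1}\ln_+(\mu_1/x)$. Taking $x=\sqrt{\mu_1K/T}+K/(\epsilon T)$ gives

$$\mathcal R(T)\le C\Big(\sqrt{\mu_1KT}+\frac K\epsilon\ln\Big(e+\frac{\mu_1\epsilon T}K\Big)\Big).$$

The corresponding bound for Lazy-DP-TS is $O(\sqrt{KT\log T}+K\log T/\epsilon)$.

*Proof sketch of Theorem 2.* The full proof is in Appendix B. Fix a level slightly below $\mu_1$. Arm $j$ stops producing samples above that level after about $\ell_j/d_\epsilon(\mu_j,\mu_1)$ pulls, where $\ell_j$ is a logarithm that decreases with the arm's rank. Ranks within a stage are distinct, so on average the $\ell_j$ are at most the logarithms in (2), up to lower-order terms.

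The other pulls occur in rounds where every sample is below the level. The floors ensure that nearly optimal arms do not inflate the number of these rounds. Their cost is essentially $\sqrt{Tx_T\,\mathcal R(T)}$, which is of lower order. □

### 3.2 LOWER BOUND

An algorithm that always pulls one arm has no regret when that arm is best. An instance-wise lower bound therefore needs an assumption about other instances. We assume only that the algorithm is within a factor $A$ of $\bar\Phi_T$ on certain alternative instances. Algorithm 1 satisfies this with an absolute constant $A$.

**Theorem 3.** *Fix $K$, $\epsilon$, $T$ and an instance $\mu$, and let $k=|\{j:\Delta_j\le x_T\}|$. Let $\mathcal M$ be an $\epsilon$-differentially private algorithm, which may know $T$. Suppose that $A\ge1$ and that $\mathcal R_{\mathcal M}(T;\nu)\le A\,\bar\Phi_T(\nu)$ for every instance $\nu$ obtained from $\mu$ by raising one mean above $\mu_1$.*

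*(a) We have*

$$\mathcal R_{\mathcal M}(T;\mu)\ge\Big(1-\frac C\gamma\Lambda_T^{-1/3}-\frac{\ln(Ak)}{\Lambda_T}\Big)\Phi_T.$$

*(b) Suppose that the best arm is unique and $T\Delta_{\min}>H$, so that $k=1$. If the hypothesis holds for every relabelling of $\mu$, then the regret averaged over the relabellings is at least $c\,\Phi_T/(\gamma^{-3}+\ln A)$.*

**Remark.** Suppose that the best arm is unique, $\gamma$ is bounded away from zero, and $T\Delta_{\min}>H$.

(a) Along every sequence of problems with $\Lambda_T\to\infty$, Algorithm 1 has regret $(1+o(1))\Phi_T$. Saving a fixed fraction of this regret forces a loss of a factor $e^{\Omega(\Lambda_T)}$ on another instance.

(b) When $\Lambda_T$ stays bounded, Algorithm 1 is still optimal up to a constant factor, in the sense of part (b).

*Proof sketch of Theorem 3.* The full proof is in Appendix C. Raise arm $j$ just above $\mu_1$. By the hypothesis, the algorithm then neglects arm $j$ with probability at most about $x_T/\Delta_j$. A private change of measure shows that this requires about $\ln(\Delta_j/x_T)/d_\epsilon(\mu_j,\mu_1)$ pulls of arm $j$ under $\mu$. For part (b), we also exchange arm $j$ with the best arm. □

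## 4 EXAMPLES

Let $\mu_1=1/2$, let all other arms have gap $\Delta$, and write $d=d_\epsilon(1/2-\Delta,1/2)$. If $Td/K\to\infty$, Theorems 2 and 3 show that Algorithm 1 has regret

$$(1+o(1))\,(K-1)\frac\Delta d\ln\frac{Td}{K-1}.$$

When $\epsilon/\Delta\to0$, we have $d\sim\epsilon\Delta$.

**A smaller constant.** Fix $\Delta$, and take $K=\lceil T^a\rceil$ and $\epsilon=T^{-b}$, with $a,b>0$ and $a+b<1$. The regret is asymptotic to $(1-a-b)K\ln T/\epsilon$. The fixed-instance formula $\sum_jc_j\ln T$ overstates it by the factor $1/(1-a-b)$.

**A smaller order.** Fix $K$, and take $\Delta=T^{-1/3}$ and $\epsilon=T^{-2/3}\ln T$. The regret is asymptotic to $(K-1)\ln\ln T/\epsilon$. In contrast, the bound (1), the worst-case bound in Remark (c) after Theorem 2, and the trivial bound $T\Delta$ are all of order $\ln T/\epsilon$.

## 5 CONCLUSION

A single anytime Thompson Sampling-based algorithm attains the sharp leading term of private regret, uniformly in the number of arms, the gaps and the privacy parameter.

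The upper bound holds on all instances and at all horizons. We do not show that it is tight when $T\Delta_{\min}\le H$ and $\Lambda_T$ is bounded, or when so many arms are nearly optimal that $\ln k$ is comparable to $\Lambda_T$. We have not optimized the exponents $1/5$ and $1/3$ or the absolute constants, and we make no claim about empirical performance.

# APPENDIX

Appendix A collects basic facts. Appendix B proves Theorem 2, and Appendix C proves Theorem 3.

## A USEFUL FACTS AND INEQUALITIES

For $\lambda\ge0$ and $0\le y\le y'\le1$, we have

$$-y\lambda\le\psi_y(\lambda)\le-y\lambda+y\lambda^2/2,\qquad \psi_y(\lambda)-\psi_{y'}(\lambda)\ge(y'-y)(1-e^{-\lambda}).\tag{7}$$

These follow from Jensen's inequality, from $\ln(1+u)\le u$, and by differentiating in $y$.

**Fact 1.** *Let $0<a<b<1$, $\Delta=b-a$ and $g=\Delta\min\{\Delta/b,\epsilon\}$. Let $\lambda^*$ maximize $f(\lambda)=-\lambda a-\psi_b(\lambda)$ on $[0,\epsilon]$. Put $z(\lambda)=be^{-\lambda}/(1-b+be^{-\lambda})$ and $z^*=z(\lambda^*)$.*

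1. *We have $z^*\in[a,b]$, and either $z^*=a$ or $\lambda^*=\epsilon$. Both expressions for $d_\epsilon(a,b)$ equal $\epsilon(z^*-a)+\mathrm{kl}(z^*,b)$.*
2. *$g/2\le d_\epsilon(a,b)\le g/(1-b)$.*
3. *$a\lambda^2\le2f(\lambda)/(1-b)$ for $0\le\lambda\le\lambda^*$.*
4. *For $a<y<b$, we have $0\le d_\epsilon(a,b)-d_\epsilon(a,y)\le\frac{b-y}{\Delta}\cdot\frac g{1-b}$.*

*Proof.* We have $f(0)=0$, $f'=z-a$ and $f''=-z(1-z)$.

(1) The first sentence is the first-order condition. Since $\mathrm{kl}(z^*,b)=-\lambda^*z^*-\psi_b(\lambda^*)$, we get $f(\lambda^*)=\epsilon(z^*-a)+\mathrm{kl}(z^*,b)$. For any $z\in[a,b]$, the variational formula for $\mathrm{kl}$ gives $f(\lambda^*)\le\epsilon(z-a)+\mathrm{kl}(z,b)$.

(2) For the lower bound, use (7) at $\lambda=\min\{\Delta/b,\epsilon\}$. For the upper bound, take $z\in\{a,b\}$ and use $\mathrm{kl}(a,b)\le\Delta^2/(b(1-b))$.

(3) Integration by parts gives
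$$f(\lambda)=\lambda f'(\lambda)+\int_0^\lambda uz(u)(1-z(u))\,du\ge a(1-b)\lambda^2/2.$$

(4) The map $y\mapsto-\psi_y(\lambda)$ is non-decreasing and convex. For $\lambda=\lambda^*$, its derivative at $b$ is
$$\frac{1-e^{-\lambda^*}}{1-b+be^{-\lambda^*}}=\frac{b-z^*}{b(1-b)}\le\frac{\min\{\epsilon,\Delta/b\}}{1-b}.\qquad\square$$

**Fact 2.** *(Ville's inequality.) A non-negative supermartingale started at one ever reaches $v>0$ with probability at most $1/v$.*

**Fact 3.** *[Kingman, 1962]. If a random walk starts at zero and has i.i.d. increments with mean $-a<0$ and variance $\sigma^2$, then its supremum has mean at most $\sigma^2/(2a)$.*

**Fact 4.** *For $u\ge0$ and $0<\eta<1$, we have $Q(u)\le\eta^{-3}e^{-(1-\eta)u}$ and $(1/Q)'(u)\le e^u/(1+u^2/2)$. The function $\rho(v)=\exp(-\frac18\min\{v,\sqrt v\})$ satisfies, for all $a>0$,*

$$\sum_{r\ge0}2^r\rho(2^r/a)\le Ca,\qquad\sum_{r\ge0}2^{r/2}\rho(2^r/a)\le C\sqrt a.$$

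The first bound is Chernoff's, and the second follows by differentiation. The sums are bounded by splitting them at $2^r=a$.

## B PROOFS FOR THEOREM 2

Rewards affect the run only through releases. Hence, given $\mathcal F_{t-1}$ and $J_t=j$, a release of a batch of size $b$ in round $t$ has law $\mathrm{Bin}(b,\mu_j)+\mathrm{Lap}(1/\epsilon)$.

We state three lemmas, deduce the theorem, and then prove the lemmas. The first lemma counts rounds in which every sample is low. Arms with gap at most $x$ do not appear in its bound.

**Lemma 4.** *Let $0<x<\mu_1/2$, and let $U(x)$ count the rounds $t\le T$ with $\max_j\theta_j(t)<\mu_1-2x$. Then*

$$\mathbb E[U(x)]\le Ch(x)\Big(1+\ln_+\frac T{h(x)}\Big)^{1/4}+C\sum_{j:\Delta_j>x}\mathbb E\big[\min\{N_j,h(x)\}\big].$$

For the other two lemmas, fix $0<\eta\le1/32$ and $0<\delta<\mu_1$. Let $h=h(\delta)\ge1$ and $r=\lceil\log_2h\rceil$. For an arm with $\delta<\Delta_j\le2\delta$, define

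$$y_j=\mu_1-\eta\Delta_j,\qquad\ell_j=\max\Big\{1,\ \max_{s\ge r}\ln\frac T{\kappa_{j,s}2^s}\Big\},$$

where $s$ ranges over the stages that arm $j$ has entered by the end of round $T$. Let $U_j$ count the rounds $t\le T$ with $J_t=j$ and $\theta_j(t)<y_j$.

**Lemma 5.** *Each such arm satisfies*

$$\mathbb E[N_j]\le\frac{\mathbb E[\ell_j]}{d_\epsilon(\mu_j,y_j)}+Ch\big(\eta\,\mathbb E[\ell_j]+\eta^{-4}\big)+3\,\mathbb E[U_j].$$

**Lemma 6.** *Suppose there are $w\ge1$ such arms, and let $L=1+\ln_+(T/(wh))$. Then $\sum_j(\ell_j-L)_+\le4w$ on every run, where the sum is over these arms.*

*Proof of Theorem 2.* Fix $x>0$ and $0<\eta\le1/32$. Let $c_j'=\Delta_j/d_\epsilon(\mu_j,y_j)$. By Fact 1(2), $c_j'\le4\bar c_j$. Put

$$S=\sum_{j:\Delta_j>x}\bar c_j\ln\frac{\Delta_j}x,\qquad M=Tx+\sum_{j:\Delta_j>x}\bar c_j.$$

We will prove that

$$\mathcal R(T)\le\sum_{j:\Delta_j>x}c_j'\ln\frac{\Delta_j}x+C\eta S+C\eta^{-4}M.\tag{8}$$

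*Grouping the arms.* Arms with $\Delta_j\le x$ cost at most $Tx$ in total. For $i\ge0$, let $\delta_i=2^ix$ and $\mathcal A_i=\{j:\delta_i<\Delta_j\le2\delta_i\}$. Sums over $i$ include only non-empty groups. Write

$$w_i=|\mathcal A_i|,\qquad h_i=h(\delta_i),\qquad P_i=w_i\delta_ih_i,\qquad L_i=1+\ln_+\frac T{w_ih_i}.$$

For $j\in\mathcal A_i$ we have $\bar c_j\le\delta_ih_i\le2\bar c_j$. Hence $\sum_iP_i\le2M$ and $\sum_iiP_i\le CS$.

Note that $T/(w_ih_i)=2^iTx/P_i$. Since $\ln_+v\le\eta i+ve^{-\eta i}$ for all $v>0$, we get

$$L_i\le i\ln2+e_i,\qquad\text{where }e_i=1+\eta i+\frac{Txe^{-\eta i}}{P_i}.$$

It follows that

$$\sum_iP_ie_i\le C(\eta S+M/\eta),\qquad\sum_iP_iL_i\le C(S+M/\eta).\tag{9}$$

Let $x_i=\eta\delta_i/2$. For $j\in\mathcal A_i$ we have $y_j\le\mu_1-2x_i$, so $\sum_{j\in\mathcal A_i}U_j\le U(x_i)$. We also have $\ell_j\le\ln(\Delta_j/x)+e_i+(\ell_j-L_i)_+$. Lemmas 5 and 6, together with (9), now give

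$$\mathcal R(T)\le\sum_{j:\Delta_j>x}c_j'\ln\frac{\Delta_j}x+C\eta S+C\eta^{-4}M+6\sum_i\delta_i\,\mathbb E[U(x_i)].\tag{10}$$

*The first term of Lemma 4.* We have $h_i\le h(x_i)\le4h_i/\eta^2$ and $1+\ln_+(T/h_i)\le w_iL_i$. So this term contributes to the last sum in (10) at most

$$C\sum_i\eta^{-2}P_iL_i^{1/4}\le C\sum_iP_i(\eta L_i+\eta^{-3})\le C\eta S+C\eta^{-3}M.$$

The first inequality is the weighted AM–GM inequality, and the second uses (9).

*The second term of Lemma 4.* If $x_i<\Delta_j$, then $x_ih(x_i)\le\bar c_j\Delta_j/x_i$. The $x_i$ lie in a geometric sequence with ratio two, so

$$\sum_{i:x_i<\Delta_j}x_i\min\{N_j,h(x_i)\}\le\min\Big\{2\Delta_jN_j,\ 4\sqrt{\bar c_j\Delta_jN_j}\Big\}.$$

Use the first entry of the minimum when $\Delta_j\le x$, and the second otherwise. By Cauchy–Schwarz, the contribution to (10) is at most

$$\frac C\eta\Big(Tx+\sqrt{M\,\mathcal R(T)}\Big)\le\eta\,\mathcal R(T)+C\eta^{-3}M.$$

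Move $\eta\mathcal R(T)$ to the left side and divide by $1-\eta$. Since $c_j'\le4\bar c_j$, this proves (8).

*Part (a).* Fact 1(2) and Fact 1(4) give $c_j'\le(1+4\eta/\gamma)c_j$. Take $x=x_T$. Then $S\le\Phi_T/\gamma$, and (3) gives $M\le2Tx_T/\gamma$. Therefore

$$\mathcal R(T)\le\Phi_T+\frac C\gamma\big(\eta\Phi_T+\eta^{-4}Tx_T\big).$$

Choose $\eta=\Lambda_T^{-1/5}/32$. This is allowed because the algorithm does not depend on $\eta$.

*Part (b).* Apply (8) with $\eta=1/32$ and with $ex$ in place of $x$. Every arm with $\Delta_j>ex$ has $\ln(\Delta_j/x)\ge1$. So $\mathcal R(T)\le C\big(Tx+\sum_j\bar c_j\ln_+(\Delta_j/x)\big)$ for all $x>0$. □

### B.1 Proof of Lemma 4

In this subsection, $h=h(x)$ and $y=\mu_1-2x$. Call arm $i$ *good* if $\Delta_i\le x$, so that $\mu_i\ge y+x$.

We use an equivalent construction of the run. Each release is generated by applying the quantile function of its conditional law to its own independent uniform variable. Let $V_{i,s}$ be the uniform variable used for the last release of stage $s-1$ of arm $i$. This release sets the arm's floor in stage $s$. Let $\mathcal V$ collect the uniform variables of all arms other than arm 1.

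**Lemma 7.** *Fix a good arm $i$, integers $n,m\ge1$, and a real $u\ge m$. Condition on the history up to the arm's entry to a given stage, and also on $\mathcal V$ if $i=1$. Consider the event that some initial segment of its subsequent releases has at most $m$ terms, covers exactly $n$ rewards, and has a sum $Z$ with $W(Z,n,m;y)>u$. This event has probability at most $e^{-u}\rho(n/h)$. The same bound holds, with $m=1$, for a single variable $Z\sim\mathrm{Bin}(n,\mu_i)+\mathrm{Lap}(1/\epsilon)$.*

*Proof.* Let
$$G(\lambda)=n(\psi_y(\lambda)+y\lambda)-m\ln(1-\lambda^2/\epsilon^2)\ge0,$$
so that $W=\sup_\lambda\{\lambda(ny-Z)-G(\lambda)\}$. The function $(u+G(\lambda))/\lambda$ tends to infinity at both ends of $(0,\epsilon)$. Fix a minimizer $\lambda$, which is deterministic. Then $W>u$ implies $\lambda(ny-Z)-G(\lambda)>u$.

Let $\lambda_0=\min\{\epsilon/2,(n\mu_1)^{-1/2}\}$. By (7), $G(\lambda_0)\le\frac12+m\ln\frac43\le u$. The minimum is therefore at most $2u/\lambda_0$, and this forces $\lambda\ge\lambda_0/2$.

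Suppose the first $m'$ releases cover $n'$ rewards and have sum $Z'$. Batch sizes are fixed before their releases, so
$$\exp\big(-\lambda Z'-n'\psi_{\mu_i}(\lambda)+m'\ln(1-\lambda^2/\epsilon^2)\big)$$
is a non-negative martingale started at one. On the event in question, (7) shows that it reaches $\exp(u+nx(1-e^{-\lambda}))$. Finally, since $x\le\mu_1$,

$$nx(1-e^{-\lambda})\ge\tfrac18\min\Big\{nx\epsilon,\sqrt{nx^2/\mu_1},nx\Big\}\ge\tfrac18\min\Big\{n/h,\sqrt{n/h}\Big\}.$$

Fact 2 finishes the proof. □

*Proof of Lemma 4.* Call round $t$ *low* if $\max_j\theta_j(t)<y$. None of the first $K$ rounds is low, so we may assume $T>K$.

*Step 1: charging low rounds to arm 1.* Let $\mathcal B_t\in\mathcal F_{t-1}$ be the event that $I_1(y)>0$ and all floors are below $y$. A low round requires $\mathcal B_t$. If all other samples are below $y$ and $\vartheta_1(t)\ge y$, then arm 1 is pulled. So (6) and the conditional independence of the samples give

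$$\mathbb E[U(x)]\le\mathbb E\sum_{t\le T}\mathbf 1\{J_t=1,\mathcal B_t\}\,\frac{\kappa_{1,s_1}}{Q(I_1(y))}.\tag{11}$$

*Step 2: lucky arms.* Let $\bar q=(1+\ln_+(T/h))^{1/2}$. For $s\ge1$, put

$$p_s=\begin{cases}e^{-2},&2^{s-1}<h\bar q,\\ e^{-2}\rho\big(2^{s-1}/(h\bar q)\big),&2^{s-1}\ge h\bar q.\end{cases}$$

In the second case, (5) shows that a stage $s-1$ entered by round $T$ has batches of size at least $2^{s-1}/\bar q$. By Lemma 7 with $u=2$, the floor of a good arm in stage $s$ is below $y$ with conditional probability at most $p_s$, for each possible batch size. This is a lower-tail event for the release. Hence $V_{i,s}>p_s$ implies that the floor is at least $y$.

Call a good arm $i\ne1$ *$r$-lucky* if $V_{i,s}>p_s$ for all $s\ge\max\{r,1\}$. Once such an arm has entered stage $r$, the event $\mathcal B_t$ fails in every later round up to $T$.

We have $1-e^{-2}\ge2^{-1/2}$, and the $p_s$ in the second case have a bounded sum. So the probability $\pi_r$ of being $r$-lucky satisfies

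$$1/\pi_r\le C\Big(1+\sqrt{h\bar q/2^r}\Big).$$

List the good arms other than arm 1 in their order of entry to stage $r$. The entry of arm $i$ is decided before any variable $V_{i,s}$ with $s\ge r$ is used. Each arm on the list is therefore $r$-lucky with probability $\pi_r$, conditionally on the luck of its predecessors. Let $\Gamma_r$ be one plus the length of the initial run of unlucky arms on the list. Then $\mathbb E[\Gamma_r]\le1/\pi_r$.

Let $\mathcal H_r$ be the event that arm 1 enters stage $r$ by round $T$, and that no $r$-lucky arm has entered that stage before it. Let $B_r$ count the arms with $\Delta_j>x$ that enter stage $r$ by round $T$. Then

$$k_{1,r}\mathbf 1\{\mathcal H_r\}\le B_r+\Gamma_r.\tag{12}$$

The left side is determined by $\mathcal V$ and the history up to the entry of arm 1 to stage $r$.

*Step 3: the evidence against arm 1.* For $r<s$, let $I_{r,s}$ be the largest value of $W(Z_r,n_r,m_r;y)-3m_r$ while arm 1 is in stage $s$. Put $Y_{r,s}=1/Q(I_{r,s})$ if that stage is entered and $I_{r,s}>0$. Otherwise put $Y_{r,s}=0$.

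During stage $s$ we have $m_r>s-r$ and $n_r\ge2^r$. Moreover, $n_r-(2^s-2^r)$ is a multiple of $2^s/q_{1,s}$ that is smaller than $2^s$. If $m_r=m$, then $q_{1,s}$ divides the largest power of two not exceeding $m$. Thus $n_r$ lies in a deterministic set of at most $m$ values.

Condition on $\mathcal V$ and on the history up to the entry of arm 1 to stage $r$. For $u\ge0$, Lemma 7 and a union bound give

$$\mathbb P\{I_{r,s}>u\mid\cdot\}\le e^{-u}\rho(2^r/h)\sum_{m>s-r}me^{-3m}\le Ce^{-u}\rho(2^r/h)\,8^{-(s-r)}.$$

Integrating against $(1/Q)'$ and using Fact 4, we obtain

$$\mathbb E[Y_{r,s}\mid\cdot]\le C\rho(2^r/h)\,8^{-(s-r)}.\tag{13}$$

*Step 4: summation.* Suppose $\mathcal B_t$ holds while arm 1 is in stage $s$. Then $\mathcal H_r$ holds for every $r<s$. For the window $r$ that attains $I_1(y)$, the fraction in (11) is at most $2^{s-r}k_{1,r}Y_{r,s}$. Stage $s$ contains $2^s$ pulls. So (11), (12) and (13) give

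$$\mathbb E[U(x)]\le\sum_{r\ge0}\sum_{s>r}2^{s}\,2^{s-r}\,\mathbb E\big[k_{1,r}\mathbf 1\{\mathcal H_r\}Y_{r,s}\big]\le C\sum_{r\ge0}2^r\rho(2^r/h)\,\mathbb E[\Gamma_r+B_r].$$

By Fact 4, the terms with $\Gamma_r$ sum to at most $Ch\sqrt{\bar q}$. An arm $j$ counted in $B_r$ has $2^r\le N_j+1\le2N_j$. Its total contribution over all $r$ is therefore at most $C\min\{N_j,h\}$. □

### B.2 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Write $y=y_j$, $\ell=\ell_j$ and $\kappa_s=\kappa_{j,s}$. Let $p_t=\mathbb P\{\vartheta_j(t)\ge y\mid\mathcal F_{t-1}\}$.

Take $\lambda^*$ from Fact 1 for the pair $(\mu_j,y)$. Set $\lambda=(1-\eta)\lambda^*$ and $D=-\lambda\mu_j-\psi_y(\lambda)$. Concavity, Fact 1(2), Fact 1(3) and the inequality $1-y\ge\eta(1-\mu_j)$ give

$$D\ge(1-\eta)\,d_\epsilon(\mu_j,y)\ge\frac1{4h},\qquad\lambda^2\mu_j(1-\mu_j)\le\frac{2D}\eta.\tag{14}$$

*Step 1: the evidence grows at rate $D$.* Let $X_1,X_2,\dots$ be the rewards of arm $j$ from stage $r$ on. Let $\zeta_1,\zeta_2,\dots$ be the noises in its releases from stage $r$ on. We regard both as infinite i.i.d. sequences. Define

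$$\xi=\sup_{n\ge0}\sum_{i\le n}\big((1-\eta)D+\lambda X_i+\psi_y(\lambda)\big)+\sup_{m\ge0}\sum_{i\le m}(\lambda\zeta_i-1).$$

Fact 3 and (14) give $\mathbb E[\xi]\le\eta^{-2}+1$.

Consider a round $t\le T$ in which arm $j$ is in a stage $s>r$. Write $n=n_r\ge2^{s-1}$ and $m=m_r$. Since $1-\lambda^2/\epsilon^2\ge\eta$,

$$I_j(y)\ge(1-\eta)Dn-\xi-\big(4+\ln(1/\eta)\big)m.$$

By (5), $m\le(s-r+1)\sqrt\ell$. Also $s-r+1\le\log_2(4n/h)\le C(Dn)^{1/4}$. The last subtracted term is thus at most $C\eta^{-1}(\eta Dn)^{1/4}(\eta\ell)^{1/2}$. By the weighted AM–GM inequality, there is an absolute constant $C_1$ such that

$$I_j(y)\ge(1-2\eta)Dn-\eta\ell-\xi-C_1\eta^{-4}.\tag{15}$$

For a sufficiently large absolute constant $C_2$, define the random threshold

$$n_0=\frac{(1+8\eta)\ell}D+\eta h\ell+C_2h\big(\xi+\eta^{-4}\big).$$

If $n\ge n_0/8$, then $Dn/4\ge\eta\ell+\xi+C_1\eta^{-4}$. In that case (15) gives $I_j(y)\ge Dn/2\ge2^s/(16h)$. By (6) and Fact 4,

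$$n\ge n_0/8\quad\Longrightarrow\quad p_t\le8e^{-2^s/(32h)}/\kappa_s.\tag{16}$$

The definition of $\ell$ gives $1/\kappa_s\le2ne^\ell/T$, and we have $n/h\le4Dn\le(4/\eta)e^{\eta Dn}$. For $n\ge n_0$, equation (6), Fact 4 and (15) therefore give

$$p_t\le\frac hT\cdot8\eta^{-4}\exp\Big((1+\eta)\ell+\xi+C_1\eta^{-4}-(1-4\eta)Dn\Big).$$

Since $(1-4\eta)(1+8\eta)\ge1+\eta$ and $C_2$ is large,

$$n\ge n_0\quad\Longrightarrow\quad p_t\le h/T.\tag{17}$$

*Step 2: exceptional pulls.* Call a pull of arm $j$ in round $t\le T$ and stage $s$ *exceptional* if at least one of the following holds.

- **(E1)** $\theta_j(t)<y$.
- **(E2)** $F_j\ge y$, and this floor came from a batch of size $b\ge\sqrt{\eta h2^s}/4$.
- **(E3)** $\vartheta_j(t)\ge y$ and $p_t\le h/T$.
- **(E4)** $\vartheta_j(t)\ge y$, $\ p_t\le8e^{-2^s/(32h)}/\kappa_s$, $\ 2^s\ge256h/\eta^2$, and $t\le4\kappa_s2^se^{4/\eta^2}$.

Let $N^{\rm ex}$ be the number of exceptional pulls. There are $U_j$ pulls of type (E1).

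In (E3) and (E4), every condition except $\vartheta_j(t)\ge y$ is $\mathcal F_{t-1}$-measurable. So the expected number of pulls of type (E3) is at most $h$. For type (E4), it is at most

$$\sum_{s:\,2^s\ge256h/\eta^2}32\cdot2^se^{4/\eta^2-2^s/(32h)}\le\sum_s32\cdot2^se^{-2^s/(64h)}\le Ch.$$

For (E2), let $Z$ be the release that set the floor, and let $\alpha=\frac14\min\{\delta/\mu_1,\epsilon\}$. If $F_j\ge y$, then $W(Z,b,1;y)\le2$. By (7), this implies

$$\alpha(Z-b\mu_j)\ge b\alpha(y-\mu_j)-b\mu_1\alpha^2/2-3.$$

Conditionally on the past, $\mathbb E[e^{\alpha(Z-b\mu_j)}]\le2e^{b\mu_1\alpha^2}$. We also have $y-\mu_j\ge3\delta/4$, $\mu_1\alpha\le\delta/4$ and $\alpha\delta=1/(4h)$. Markov's inequality thus bounds the conditional probability of $F_j\ge y$ by $Ce^{-3b/(32h)}$. The expected number of pulls of type (E2) is at most $C\sum_s2^se^{-c\sqrt{\eta2^s/h}}\le Ch/\eta$. Altogether,

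$$\mathbb E[N^{\rm ex}]\le\mathbb E[U_j]+Ch/\eta.\tag{18}$$

*Step 3: the overshoot.* Let $\bar n=\lceil n_0\rceil+2^r$. We claim that on every run

$$N_j\le(1+\eta)\bar n+3N^{\rm ex}.\tag{19}$$

We may assume $N_j>\bar n$. Let $s^*$ be the stage containing pull number $\bar n$, and call the batch containing that pull *critical*.

Every entered stage $s\ge s^*-1$ has $2^s>n_0/4$. Since $C_2$ is large, this gives $s>r$ and $2^s\ge256h/\eta^2$, and it gives $n\ge n_0/8$ throughout the stage. It also gives $\ell\le4\cdot2^s/(\eta h)$. Hence the floor in such a stage came from a batch of size at least $2^{s-1}/\sqrt\ell\ge\sqrt{\eta h2^s}/4$. Consequently, any pull in these stages that is not of type (E1) or (E2) has $\vartheta_j(t)\ge y$.

After the critical batch is released, we have $n\ge n_0$. By (17), all later pulls are exceptional. It remains to bound the size of the critical batch.

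If $q_{j,s^*}\ge1/\eta$, that size is at most $\eta\bar n$.

Otherwise $2q_{j,s^*}<2/\eta\le2^{s^*}$. By the maximality in (5), the arm entered stage $s^*$ in a round no later than

$$\kappa_{s^*}2^{s^*}e^{4/\eta^2}\le4\kappa_{s^*-1}2^{s^*-1}e^{4/\eta^2}.$$

By (16), every pull in stage $s^*-1$ is then of type (E1), (E2) or (E4). So the critical batch has size at most $2^{s^*}\le2N^{\rm ex}$. This proves (19).

Finally, take expectations in (19), and use (14), (18), $2^r\le2h$ and $\mathbb E[\xi]\le2\eta^{-2}$. □

*Proof of Lemma 6.* Entry positions within a stage are distinct. So for any $s$ and $v>0$, the number of arms with $\kappa_{j,s}\le v$ is at most $\sum_{a\ge0}2^{-a}v=2v$.

If $\ell_j>L+u$ with $u\ge0$, then $\kappa_{j,s}\le whe^{-u}2^{-s}$ for some $s\ge r$. Since $2^r\ge h$, the number of such arms is at most $\sum_{s\ge r}2whe^{-u}2^{-s}\le4we^{-u}$. Integrate over $u\ge0$. □

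## C PROOFS FOR THEOREM 3

We generate the rewards from one i.i.d. stack per arm, so that the $i$-th pull of an arm reads the $i$-th entry of its stack.

**Lemma 8.** *Let $\mathcal E$ be a disjoint union of events $\{J_1=a_1,\dots,J_t=a_t\}$, in each of which arm $j$ occurs at most $n$ times among $a_1,\dots,a_{t-1}$. For an $\epsilon$-differentially private algorithm, the probability of $\mathcal E$ given the stacks depends on stack $j$ only through its first $n$ entries. Changing one of these entries changes the probability by a factor of at most $e^\epsilon$.*

*Proof.* Fix one of the action prefixes. It determines which stack entry is read in each round before $t$. Its probability equals its probability under any sequence of reward vectors that has those entries at the pulled positions. Changing one stack entry changes at most one round of this sequence. Apply Definition 1 and sum over the prefixes. □

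*Proof of Theorem 3(a).* Write $x=x_T$, $\Lambda=\Lambda_T$, $\eta=\Lambda^{-1/3}$ and $u_i=\ln_+(\Delta_i/x)$. We may assume $\eta\le\gamma/2$, since otherwise the claim is trivial for $C\ge2$.

Fix an arm $j$ with $\Delta_j>x$. Let $\nu$ be the instance in which its mean is raised to $b=\mu_1+\eta\Delta_j$. Then $1-b\ge\gamma/2$ and $b\le2\mu_1$. Put $d=d_\epsilon(\mu_j,\mu_1)$ and $d^+=d_\epsilon(\mu_j,b)$. Fact 1(2) and Fact 1(4) give

$$d\le d^+\le(1+8\eta/\gamma)\,d.\tag{20}$$

*Step 1: arm $j$ is rarely neglected under $\nu$.* Under $\nu$, an arm $i\ne j$ has gap $\Delta_i+\eta\Delta_j\le2\max\{\Delta_i,\Delta_j\}$. Its weight $\bar c_i(\nu)$ is at most $2\bar c_i$ if $\Delta_i>x$, and at most $2\bar c_j/\eta$ otherwise. Evaluate the objective defining $\bar\Phi_T(\nu)$ at $2x$, and use (3) and $\bar c_i\le c_i/\gamma$. This gives

$$\bar\Phi_T(\nu)\le2Tx+\frac2\gamma\big(\Phi_T+Txu_j\big)+\frac{2k}{\eta\gamma}Txu_j\le\frac{4k\Lambda}{\eta\gamma}(1+u_j)\,Tx.$$

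Under $\nu$, a run with $N_j\le T/2$ costs at least $\eta\Delta_jT/2$. With $B=8Ak\Lambda/(\eta^2\gamma)$, the hypothesis therefore implies

$$\mathbb P_\nu\{N_j\le T/2\}\le B(1+u_j)e^{-u_j}.\tag{21}$$

*Step 2: change of measure.* This step combines the two-step change of Azize et al. [2025] with a coupling in the manner of Karwa and Vadhan [2018]. Let $\sigma=u_j-\ln\big(B(1+u_j)/\eta\big)$. We claim that

$$d^+\,\mathbb E_\mu[N_j]\ge(1-2\eta)\sigma-\frac4{\gamma\eta^2}.\tag{22}$$

This is trivial if $\sigma\le0$. Otherwise let $n=\lfloor(1-\eta)\sigma/d^+\rfloor$. By (3), $n\le u_jc_j/\Delta_j\le Tu_je^{-u_j}\le T/2$.

Let $\varphi(w)$ be the probability of $\{N_j\le n\}$ given that stack $j$ begins with $w\in\{0,1\}^n$. This function is the same under $\mu$ and $\nu$. Take $\lambda^*$ and $z^*$ from Fact 1 for the pair $(\mu_j,b)$. Couple $X\sim\mathrm{Ber}(\mu_j)^n$ and $X'\sim\mathrm{Ber}(z^*)^n$ so that $X\le X'$ coordinatewise.

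Either $X=X'$ or $\lambda^*=\epsilon$. In both cases Lemma 8 gives $\varphi(X')\ge\varphi(X)e^{-\lambda^*\sum_i(X_i'-X_i)}$. Put $\Sigma=\sum_{i\le n}(-\lambda^*X_i-\psi_b(\lambda^*))$. Changing measure from $\mathrm{Ber}(b)$ to $\mathrm{Ber}(z^*)$ yields

$$\mathbb P_\nu\{N_j\le n\}=\mathbb E\Big[\varphi(X')\,e^{\lambda^*\sum_iX_i'+n\psi_b(\lambda^*)}\Big]\ge\mathbb E\big[\varphi(X)\,e^{-\Sigma}\big].$$

The mean of $\Sigma$ is $nd^+\le(1-\eta)\sigma$. By Fact 1(3), its variance is at most $2nd^+/(1-b)\le4\sigma/\gamma$. Chebyshev's inequality and (21) give

$$\mathbb P_\mu\{N_j\le n\}\le\mathbb P\{\Sigma>\sigma\}+e^\sigma\,\mathbb P_\nu\{N_j\le n\}\le\frac4{\gamma\eta^2\sigma}+\eta.$$

Since $d^+\mathbb E_\mu[N_j]\ge(1-\eta)\sigma\,\mathbb P_\mu\{N_j>n\}$, the claim (22) follows.

*Step 3: summation.* The inequality $\ln(1+u)\le\eta u+\ln(1/\eta)$ gives $\sigma\ge(1-\eta)u_j-\ln(B/\eta^2)$. Combining this with (20) and (22), we get

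$$\Delta_j\,\mathbb E_\mu[N_j]\ge c_j\Big[\Big(1-\frac{11\eta}\gamma\Big)u_j-\ln\frac B{\eta^2}-\frac4{\gamma\eta^2}\Big].$$

Sum over the arms with $\Delta_j>x$. For these arms, $\sum_jc_ju_j=\Phi_T-\Phi_T/\Lambda$ and $\sum_jc_j\le\Phi_T/\Lambda$. Finally,

$$\ln\frac B{\eta^2}=\ln(Ak)+\ln\frac{8\Lambda^{7/3}}\gamma\le\ln(Ak)+\frac{C\Lambda^{2/3}}\gamma.$$

Substituting $\eta=\Lambda^{-1/3}$ completes the proof. □

*Proof of Theorem 3(b).* We use a symmetry argument in the spirit of Garivier et al. [2019]. Run $\mathcal M$ after a uniformly random relabelling of the arms. The resulting algorithm is private and symmetric, and its regret $\bar{\mathcal R}$ on $\mu$ is the average in question.

We first show that $\bar{\mathcal R}\ge H/400$. This is clear if $\bar{\mathcal R}\ge T\Delta_{\min}/4$. Otherwise, Markov's inequality gives $\mathbb P\{N_1>T/2\}\ge1/2$.

Fix $j\ne1$, and let $d=d_\epsilon(\mu_j,\mu_1)$ and $n=\lfloor1/(50d)\rfloor$. Since $1/d=c_j/\Delta_j\le T$, we have $n\le T/2$. Let $\mathcal E$ be the event that arm 1 receives its $(n+1)$-th pull by round $T$, and before arm $j$ does. Let $\mathcal E'$ be the same event with the two arms exchanged. Then $\mathbb P_\mu(\mathcal E)+\mathbb P_\mu(\mathcal E')\ge1/2$.

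By symmetry, $\mathbb P_\mu(\mathcal E')$ equals the probability of $\mathcal E$ after the two means are exchanged. Lemma 8 applies to $\mathcal E$ for both arms. In particular, changing one stack entry changes its conditional probability by at most $1-e^{-\epsilon}\le\epsilon$.

Take $z^*$ from Fact 1 for the pair $(\mu_j,\mu_1)$. By coupling, moving the mean of either arm between $\mu_j$ and $z^*$ changes the probability of $\mathcal E$ by at most $n\epsilon(z^*-\mu_j)\le nd$. By Pinsker's inequality, moving it between $z^*$ and $\mu_1$ changes the probability by at most $\sqrt{nd/2}$. Hence

$$|\mathbb P_\mu(\mathcal E)-\mathbb P_\mu(\mathcal E')|\le2\big(nd+\sqrt{nd/2}\big)\le1/4.$$

So $\mathbb P_\mu(\mathcal E')\ge1/8$, and $\mathbb E[N_j]\ge(n+1)/8\ge1/(400d)$. Summing over $j$ gives $\bar{\mathcal R}\ge H/400=\Phi_T/(400\Lambda_T)$.

Let $C$ be the constant in part (a). If $\Lambda_T\le(4C/\gamma)^3+4\ln A$, the last bound proves the claim. Otherwise, part (a) gives regret at least $\Phi_T/2$ on every relabelling. □
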